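# A short proof that joint covariate selection on random projections converges to trace-norm regularization

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the problem of selecting a subspace shared by several classification problems. Obozinski, Taskar and Jordan showed that if the covariates are projected on a growing number of random directions, the solutions of an $\ell_1/\ell_2$-regularized problem almost surely accumulate only at solutions of the trace-norm problem. We prove this theorem with a single chain of inequalities, obtained by moving each left singular vector of a parameter matrix to the nearest random direction. The tools are the singular value decomposition, the triangle inequality and the Borel–Cantelli lemma. The proof does not use convexity of the loss, and it allows the directions to be redrawn whenever their number changes.

**Keywords** Subspace selection · Group Lasso · Trace norm · Random projections · Multitask learning

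## 1 Introduction

When several prediction problems involve the same covariates, regularization can be used to make them share structure. One approach penalizes the $\ell_1/\ell_2$ norm of the parameter matrix, which favors a common subset of the covariates. Another penalizes the trace norm, which favors a common subspace (Argyriou et al. 2008). The second approach does not depend on the choice of an orthonormal basis, but the first is easier to optimize.

Obozinski et al. (2010) proposed reducing the second approach to the first by treating random projections of the data as new covariates. Their main theorem (their Proposition 2) states that the reduction becomes exact as the number of projections grows. This theorem is our subject; their analysis of a path-following algorithm is a separate result that we do not consider. Their proof, the only one of this statement that we know of, consists of four lemmas and a corollary. It rewrites both penalties in terms of an auxiliary positive semidefinite matrix, eliminates variables by Lagrangian duality and pseudoinverse identities, and then approximates the optimal auxiliary matrix.

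The theorem is related to a broader literature on discretizing continuous dictionaries. The trace norm is an $\ell_1$ penalty over the dictionary of normalized rank-one matrices (Chandrasekaran et al. 2012; Dudík et al. 2012). Bhaskar et al. (2013) compare a norm of this type with its discretization through uniform bounds on the dual norms, and He et al. (2023) approximate tensor nuclear norms by covering the whole sphere with caps. Convergence of discretized solutions, viewed as measures, is studied by Tang et al. (2013) and, through $\Gamma$-convergence, by Duval and Peyré (2015).

We borrow two ideas. Replacing a vector by the nearest random direction is due to Obozinski et al. (2010, Lemma 9), who apply it to the eigenvectors of their auxiliary matrix. Pairing a lower bound with an explicit sequence of competitors is the standard pattern of $\Gamma$-convergence (Braides 2002). Our contribution is to apply the replacement to the parameter matrix itself. The penalty then cannot increase, and the whole error falls on the loss, which is continuous by assumption. No reformulation of either problem is needed, and neither are duality, uniform comparison of norms or spaces of measures.

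Section 2 defines the two optimization problems. We state the theorem in Sect. 3 and compare the two proofs in Sect. 4. The complete proof is in Appendix A.

## 2 Joint regularization

Consider $K$ tasks and $p$ covariates. The parameter vectors of the tasks are the columns of a matrix $W\in\mathbb R^{p\times K}$, and $J:\mathbb R^{p\times K}\to\mathbb R$ denotes the joint loss. In applications $J$ is a sum of empirical risks, but we do not use this form.

We work with two matrix norms. The trace norm $\|W\|_{\rm tr}=\operatorname{tr}\sqrt{W^\top W}$ is the sum of the singular values of $W$. The norm $\|B\|_{\ell_1/\ell_2}$ is the sum of the Euclidean norms of the rows of $B$. For a unit vector $u$, a standard basis vector $e_j$ and any $a\in\mathbb R^K$, the definitions give

$$
\|ua^\top\|_{\rm tr}=\|a\|_2=\|e_ja^\top\|_{\ell_1/\ell_2}. \tag{1}
$$

For each $d\ge1$, let $\Phi_d\in\mathbb R^{p\times d}$ have columns $\phi_{d,1},\dots,\phi_{d,d}$ drawn independently and uniformly from the unit sphere $\mathcal S^{p-1}$. These matrices are defined on a common probability space, with arbitrary dependence between different values of $d$. For example, $\Phi_{d+1}$ may extend $\Phi_d$ by one column, or it may be drawn afresh.

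Given a regularization coefficient $\lambda\ge0$, the two problems are

$$
\min_{W\in\mathbb R^{p\times K}}\ F(W),\qquad F(W)=J(W)+\lambda\|W\|_{\rm tr}^2, \tag{2}
$$

$$
\min_{B\in\mathbb R^{d\times K}}\ F_d(B),\qquad F_d(B)=J(\Phi_dB)+\lambda\|B\|_{\ell_1/\ell_2}^2. \tag{3}
$$

They are problems (5) and (6) of Obozinski et al. (2010).

## 3 Subspace selection

The following statement contains Proposition 2 of Obozinski et al. (2010), which assumes in addition that $J$ is convex.

**Proposition 1** *Let $J$ be continuous and bounded below. Almost surely, for every choice of solutions $B_d^*$ of (3), the matrices $W_d^*=\Phi_dB_d^*$ satisfy $F(W_d^*)\to\inf F$, and every accumulation point of $(W_d^*)$ is a solution of (2). If $\lambda>0$, then both problems have solutions and the sequence $(W_d^*)$ is bounded.*

We prove this in Appendix A. In particular, if $\lambda>0$ and (2) has a unique solution, then $W_d^*$ converges to it almost surely.

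The same argument gives a bound for finite $d$. For $\epsilon>0$, let $q_\epsilon$ be the uniform probability of the cap $\{\phi\in\mathcal S^{p-1}:\|\phi-u\|_2\le\epsilon\}$ around a unit vector $u$. By symmetry $q_\epsilon$ does not depend on $u$, and it is positive because finitely many such caps cover the sphere.

**Corollary 1** *Let $W^*$ be a solution of (2) with rank $r$ and trace norm $\tau$. Suppose that $J$ is $L$-Lipschitz for the trace norm on the ball $\{W:\|W\|_{\rm tr}\le\tau\}$. Then, with probability at least $1-r(1-q_\epsilon)^d$, every solution $B_d^*$ of (3) satisfies*

$$
F(\Phi_dB_d^*)\le F(W^*)+L\tau\epsilon .
$$

Such an $L$ exists whenever $J$ is convex, since a finite convex function is Lipschitz on compact sets.

## 4 Discussion

We have derived the convergence theorem by comparing problems (2) and (3) directly. The difference from the original proof lies in what is held fixed. Obozinski et al. keep the optimal parameter matrix $W$, and hence the loss, unchanged. They must therefore control the cost of representing $W$ *exactly* as $\Phi_dB$. Their Lemmas 6–8 and Corollary 1 express this cost, and the trace norm, through the function $\operatorname{tr}(W^\top D^+W)$ of an auxiliary matrix $D\succeq0$. Their Lemma 9 then perturbs $D$, a step that needs care because this function can be discontinuous where $D$ is singular.

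We instead hold the bound on the penalty fixed and represent $W$ only approximately. The auxiliary matrix and all the steps involving it then disappear. The original proof also obtains almost sure convergence from monotonicity in $d$, which holds for nested sets of directions. The Borel–Cantelli lemma does not need that condition.

The number of projections needed in practice remains unexplained. For fixed $p$, the quantity $q_\epsilon$ is of order $\epsilon^{p-1}$ as $\epsilon\to0$. Corollary 1 therefore does not account for the good predictions that Obozinski et al. report with only $5p$ to $10p$ projections.

## Appendix A: Proof of Proposition 1

We begin with two observations. Lemma 1 bounds the objective of (3) from below by that of (2). Lemma 2 shows that a fixed direction is approached by the random ones.

**Lemma 1** *For every $B\in\mathbb R^{d\times K}$ we have $\|\Phi_dB\|_{\rm tr}\le\|B\|_{\ell_1/\ell_2}$, and hence $F(\Phi_dB)\le F_d(B)$.*

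*Proof* If $b_1^\top,\dots,b_d^\top$ are the rows of $B$, then $\Phi_dB=\sum_j\phi_{d,j}b_j^\top$. By the triangle inequality and (1), this sum has trace norm at most $\sum_j\|b_j\|_2$. □

**Lemma 2** *For a fixed unit vector $u$, the distance $\delta_d(u)=\min_{j\le d}\|\phi_{d,j}-u\|_2$ tends to zero almost surely.*

*Proof* The probabilities $\mathbb P(\delta_d(u)>\epsilon)=(1-q_\epsilon)^d$ are summable in $d$. Apply the first Borel–Cantelli lemma for $\epsilon=1,\frac12,\frac13,\dots$ □

*Proof of Proposition 1* Fix any $W\in\mathbb R^{p\times K}$. Its singular value decomposition, with the singular values absorbed into the right factors, reads

$$
W=\sum_{i=1}^r u_ia_i^\top,\qquad \|u_i\|_2=1,\qquad \sum_{i=1}^r\|a_i\|_2=\|W\|_{\rm tr}.
$$

Let $j_d(i)$ be the index of a column of $\Phi_d$ nearest to $u_i$; these indices need not be distinct. Set

$$
B_d=\sum_{i=1}^r e_{j_d(i)}\,a_i^\top\in\mathbb R^{d\times K}.
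$$

The triangle inequality and (1) give

$$
\|B_d\|_{\ell_1/\ell_2}\le\|W\|_{\rm tr}, \tag{4}
$$

and Lemma 2, applied to $u_1,\dots,u_r$, gives

$$
\Phi_dB_d=\sum_{i=1}^r\phi_{d,j_d(i)}\,a_i^\top\longrightarrow W\quad\text{almost surely.} \tag{5}
$$

Using in turn Lemma 1, the optimality of $B_d^*$, the bound (4), and (5) with the continuity of $J$, we obtain

$$
F(W_d^*)\ \le\ F_d(B_d^*)\ \le\ F_d(B_d)\ \le\ J(\Phi_dB_d)+\lambda\|W\|_{\rm tr}^2\ \longrightarrow\ F(W). \tag{6}
$$

Thus $\limsup_dF(W_d^*)\le F(W)$ outside a null set that does not depend on the choice of the $B_d^*$. Letting $W$ run through a deterministic minimizing sequence for $F$ involves only countably many null sets, so almost surely $F(W_d^*)\to\inf F$. Since $F$ is continuous, every accumulation point of $(W_d^*)$ minimizes $F$.

Finally, let $\lambda>0$. Since $J$ is continuous and bounded below, $F$ and $F_d$ have compact sublevel sets and attain their minima. The sequence $(W_d^*)$ stays in one such set, because $F(W_d^*)\le F_d(B_d^*)\le F_d(0)=J(0)$. □

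## Appendix B: Proof of Corollary 1

Carry out the construction of Appendix A with $W=W^*$. By a union bound, with probability at least $1-r(1-q_\epsilon)^d$ we have $\delta_d(u_i)\le\epsilon$ for all $i\le r$. On this event,

$$
\|\Phi_dB_d-W^*\|_{\rm tr}\le\sum_{i=1}^r\delta_d(u_i)\,\|a_i\|_2\le\tau\epsilon .
$$

By Lemma 1 and (4), $\|\Phi_dB_d\|_{\rm tr}\le\tau$, so $J(\Phi_dB_d)\le J(W^*)+L\tau\epsilon$. Substituting this into the inequalities in (6) gives the claim. □
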